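# How far does an inverse-distance mover travel? Worst-case length of sampled routes and a transition at exponent two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispenser placements in planar transport systems have been evaluated by simulating a mover that draws its next dispenser with probability inversely proportional to distance. We ask how much longer such a route can be than the shortest one, and whether the weights $1/d^\beta$ with a larger exponent would do better.

For $n$ drugs with one dispenser each, the worst-case ratio is $\Theta(n/\log n)$ at $\beta=1$, and $n^{1/\beta}$ up to a logarithmic factor for every $\beta>1$. Even in the plane, it is $n^{\Theta(1/\beta)}$ for all sufficiently large fixed $\beta$, although the greedy limit has ratio $\Theta(\log n)$.

Alternative dispensers reverse the comparison. With two dispensers per drug, the greedy ratio is exponential, while the sampled ratio is polynomial for $1\le\beta<2$. For $\beta>2$, its logarithm is $n^{(\beta-2)/(\beta-1)}$ up to a polylogarithmic factor.

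## 1. Introduction

Route construction heuristics often soften the nearest neighbor rule by drawing the next stop at random, with weights that decay as a power of distance. The exponent is usually seen as a trade-off, with small values giving diverse routes and large values giving short ones. This paper examines that view in the worst case.

### 1.1. Motivation: Sampled Routes in Dispenser Placement

Korladinov et al. (2026) optimize a planar transport system that produces personalized medication. A mover leaves an interface tile, visits one dispenser for each drug in an order, and finishes at an interface. A drug may have several alternative dispensers. Their placement objective is defined by shortest routes, but their Algorithm 1 evaluates it with routes sampled by inverse distance. They prefer sampling to a greedy choice because the nearest dispenser may be busy.

This raises two questions. How far can the sampled length be from the objective it replaces? Would a stronger preference for close dispensers reduce the gap? The answer to the second depends on whether alternative dispensers exist.

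### 1.2. Contributions and Paper Outline

Table 1 lists the worst-case ratios of expected to optimal length over all metric spaces.

| Rule | One dispenser per drug | Up to $z\ge2$ dispensers per drug |
|---|---|---|
| $\beta=1$ | $\Theta(n/\log n)$ | $n^{\Theta(z)}$ |
| $1<\beta<2$ | $\tilde\Theta(n^{1/\beta})$ | $n^{\Theta(z)}$ |
| $\beta=2$ | $\tilde\Theta(n^{1/2})$ | between $n^{\Omega(z)}$ and $n^{O(z\log n)}$ |
| $\beta>2$ | $\tilde\Theta(n^{1/\beta})$ | $\exp\tilde\Theta(n^{(\beta-2)/(\beta-1)})$ |
| greedy | $\Theta(\log n)$ (known) | at least $2^n-1$ |

*Table 1: Ratios for fixed $\beta$ and $z$ as $n\to\infty$. The tilde hides powers of $\log n$.*

Our contributions are:

- We determine the order of the ratio for inverse-distance sampling with single dispensers, and its polynomial exponent for every $\beta>1$.
- With alternatives, we locate a transition from polynomial to stretched-exponential ratios at $\beta=2$. The choice $\beta=1$ of Korladinov et al. is the smallest exponent with a finite guarantee, and that guarantee is exponentially better than the greedy one.
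- We construct planar instances with single dispensers and polynomial ratio for arbitrarily large fixed exponents.

Section 2 defines the model and Section 3 discusses earlier results. Sections 4 and 5 treat single and alternative dispensers. Section 6 treats the plane, and Section 7 lists what remains open.

## 2. Problem Statement

An instance consists of a metric space with distance $d$, an interface $o$, and $n$ drugs, each with between $1$ and $z$ dispensers. A drug and its dispensers are *open* until the drug has been dispensed.

Fix $\beta>0$. The mover starts at $o$. At a point $x$, it collects all open drugs available there. It then moves to an open dispenser $y$, chosen with probability proportional to $d(x,y)^{-\beta}$. When no drug is open, it returns to $o$. Let $\mathrm{OPT}$ be the minimum length of a closed route from $o$ that collects all drugs, and define
$$\rho_\beta(n,z)=\sup\frac{\mathbb E[\text{length of the sampled route}]}{\mathrm{OPT}}$$
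over instances with $\mathrm{OPT}>0$. This is nondecreasing in $z$, and also in $n$, since extra drugs can be placed at $o$.

Dispensers may coincide, but this does not affect $\rho_\beta$. If coincident points are separated by distances tending to zero, the mover exhausts each former location before leaving it with probability tending to one. Upper bounds may therefore assume distinct points. Likewise, lower bounds on the line or in the plane transfer, after perturbation and scaling, to integer layouts with one dispenser per tile. On such $\ell_1$ layouts, $\beta=1$ gives exactly one episode of Algorithm 1 of Korladinov et al. with a single interface.

We often run the route in an artificial continuous time, jumping from $x$ to each open $y$ at *rate* $d(x,y)^{-\beta}$. The expected sum of a function $g(x,y)$ over the jumps then equals the expected time integral of $\sum_y g(x,y)d(x,y)^{-\beta}$.

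In Sections 4 and 5, implied constants may depend on $\beta$.

## 3. Related Work

For $z=1$, the greedy rule is the nearest neighbor heuristic for the Traveling Salesman Problem. Rosenkrantz et al. (1977) proved that its ratio is $\Theta(\log n)$. Hougardy and Wilde (2015) give logarithmic lower bounds in both the rectilinear and the Euclidean plane, and Aldous (2021) relates its length to ball covering. Our upper bound for $z=1$ and $\beta>1$ adapts this classical packing argument.

Power-law weights are the visibility term of the Ant System of Colorni et al. (1991). With uniform pheromone, an ant builds precisely our route for $z=1$. Kötzing et al. (2012) analyze the running time of iterated ant algorithms, including the benefit of such heuristic information. We know of no earlier worst-case analysis of the ratio of a single sampled route as a function of $\beta$.

Inverse-distance weights also define the Harmonic algorithm of Raghavan and Snir (1994), which Huang (2026) shows to be polynomially competitive for the $k$-server problem. When requests offer alternative points, Harmonic is not competitive even on the line (Chiplunkar and Vishwanathan, 2012). In those models, requests arrive one at a time. Here all open drugs attract the mover at once, and our polynomial bound relies on this.

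## 4. Single Dispenser Problem

**Proposition 1 (Single dispensers).** *We have $\rho_1(n,1)=\Theta(n/\log n)$. For every $\beta>1$,*
$$\Omega(n^{1/\beta})\le\rho_\beta(n,1)\le n^{1/\beta}\ln(n+1)+1 .$$

### 4.1. Lower Bounds

Let $\beta\ge1$. Suppose that the dispensers have diameter at most $D$, and that the total rate out of each is at most $W$. With $k$ drugs open, the next step has expected length at least $kD^{1-\beta}/W$. Hence
$$\mathbb E[\text{length}]\ge\binom n2\frac{D^{1-\beta}}{W}.\tag{4.1}$$

For $\beta=1$, take the points $1,\dots,n$ on a line with $o=0$. Then $W\le2(1+\ln n)$ and $\mathrm{OPT}=2n$, so the ratio is $\Omega(n/\log n)$.

For $\beta>1$, let $R=\lceil n^{1/\beta}\rceil$. Take a star with center $o$ and $\lceil n/R\rceil$ arms, and use $n$ of the positions at distances $R+1,\dots,2R$ along the arms. Then $\mathrm{OPT}\le8n$, $D\le4R$, and $W\le2\zeta(\beta)+n(2R)^{-\beta}=O(1)$. The ratio is $\Omega(nR^{1-\beta})=\Omega(n^{1/\beta})$.

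### 4.2. Upper Bound for Larger Exponents

Let $x_0=o,x_1,\dots,x_n$ be the route. For $i<n$, let $\delta_i$ be the distance from $x_i$ to the nearest dispenser still open at that moment. The total rate out of $x_i$ is at least $\delta_i^{-\beta}$, so $\mathbb E[d(x_i,x_{i+1})^\beta\mid\text{past}]\le n\delta_i^\beta$. By Jensen's inequality, the expected step is at most $n^{1/\beta}\delta_i$.

If $j$ of the numbers $\delta_i$ are at least $t$, then the corresponding points and $x_n$ are pairwise at least $t$ apart. Thus $(j+1)t\le\mathrm{OPT}$. It follows that $\sum_i\delta_i\le\mathrm{OPT}\ln(n+1)$. The return to $o$ costs at most $\mathrm{OPT}$.

### 4.3. Upper Bound for Inverse Distance

We compare the route with a stationary Markov chain.

**Lemma 1.** *Let $\beta=1$, and let $S$ be a set of $m$ points on a closed route of length at most $1$. Start at a uniform point of $S$ with all the others open. For large $m$, the number $J$ of jumps up to time $1/m$ satisfies $\mathbb EJ=\Omega(\log m)$.*

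*Proof.* Let $\varepsilon\in[m^{-1/2},m^{-1/4}]$ be a power of two, and put $w(x,y)=1/\max\{d(x,y),\varepsilon\}$. Let $Y$ start at a uniform point and jump from $x$ to every $y\in S$, including $x$, at rate $w(x,y)$. By symmetry, $Y_t$ is uniform at all times.

*The chain jumps often.* For $r\le1$, cut the closed route into at most $2/r$ arcs of length at most $r$. Arcs with fewer than $mr/8$ points hold at most $m/4$ points in total. Hence the ball $B(Y_t,r)\subseteq S$ has at least $mr/8$ points with probability at least $3/4$.

Average the indicator of this event over $t\in[0,1/m]$ and $\ln r\in[\ln\varepsilon,0]$. With probability at least $1/2$, the average is at least $1/2$. In that case, the integrated jump rate is
$$\int_0^{1/m}\!\!\int_\varepsilon^\infty\frac{|B(Y_t,r)|}{r^2}\,dr\,dt\ \ge\ \frac{\ln(1/\varepsilon)}{16}\ \ge\ \frac{\ln m}{64}.$$
The jump count is a unit Poisson process evaluated at the integrated rate. So $Y$ makes at least $(\ln m)/100$ jumps with probability at least $1/2-o(1)$.

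*Coupling.* Let $X$ be the mover, with $X_0=Y_0$. Split its rate to an open $y$ into a *marked* part $w(X,y)$ and an unmarked remainder, which vanishes at distances above $\varepsilon$. Let a marked jump of $X$ and a jump of $Y$ to $y$ happen together at rate $\min\{w(X,y),w(Y,y)\}$. Declare failure if either happens alone, or if the unmarked jumps exceed total length $\varepsilon$.

Before failure, $d(X,Y)\le\varepsilon$. With $\chi(u)=\min\{u,1/u\}$, this gives
$$|w(X,y)-w(Y,y)|\le2\varepsilon\,w(X,y)^2=\frac{2\chi(d(X,y)/\varepsilon)}{d(X,y)}.$$
Let $d_1,\dots,d_J$ be the jump lengths of $X$. A mismatch at an open point has probability at most $2\,\mathbb E\sum_i\chi(d_i/\varepsilon)$. By Markov's inequality, the unmarked length exceeds $\varepsilon$ with probability at most $\mathbb E\sum_i\chi(d_i/\varepsilon)$. Finally, $Y$ jumps to a visited point with probability at most $(\mathbb EJ+1)/(m\varepsilon)$.

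The law of $X$ does not depend on $\varepsilon$, and $\sum_\varepsilon\chi(d/\varepsilon)\le4$ over powers of two. Some admissible $\varepsilon$ therefore has failure probability $O((\mathbb EJ+1)/\log m)$. If that probability exceeds $1/8$, the claim follows. Otherwise, $J\ge(\ln m)/100$ with probability at least $1/4$. ∎

To finish Proposition 1, scale so that $\mathrm{OPT}=1$. Every open dispenser has rate at least $1$. As in Doeblin's regeneration argument, split off rate $1$ from each and call these jumps *uniform*. With $k$ drugs open, expected length accrues at rate $k$, which is also the rate of uniform jumps.

Divide the route into rounds. A round waits for a uniform jump, say among $m$ open dispensers, and then continues for time $1/m$. Each of the two parts has expected length at most $1$. By Lemma 1, a round with $m\ge\sqrt n$ collects $\Omega(\log n)$ drugs in conditional expectation. The expected number of such rounds is thus $O(n/\log n)$, and there are at most $\sqrt n+1$ others. ∎

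## 5. Alternative Dispenser Problem

Alternatives can lead the mover away from the optimal route. On a line with $o=1$, give drug $i$ dispensers at $0$ and $a^i$, where $1<a<2$. The greedy rule visits $a,a^2,\dots,a^n$, while $\mathrm{OPT}\le2$. Letting $a\to2$ shows that its worst-case ratio is at least $2^n-1$.

For $\beta<1$, one drug with dispensers at distances $1$ and $H>1$ has ratio at least $H^{1-\beta}/2$, so there is no finite guarantee. The remaining exponents behave as follows.

**Proposition 2 (Alternative dispensers).** *Let $z\ge2$, and let $n$ be large in terms of $z$ and $\beta$.*

1. *If $1\le\beta<2$, then $\rho_\beta(n,z)=n^{\Theta(z)}$.*
2. *If $\beta=2$, then $n^{\Omega(z)}\le\rho_\beta(n,z)\le n^{O(z\log n)}$.*
3. *If $\beta>2$ and $\theta=\frac{\beta-2}{\beta-1}$, then $n^\theta/(\log n)^{O(1)}\le\ln\rho_\beta(n,z)\le O(zn^\theta)$.*

### 5.1. Upper Bounds: A Potential Function

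Scale so that the largest distance from $o$ to the nearest dispenser of a drug is $1$. Then $\mathrm{OPT}\ge2$. Define the *height* $h(x)=1+d(o,x)$. Every drug has a dispenser of height at most $2$.

The function
$$F(\lambda)=\sum_{i\ge1}e^{-i\lambda}(i\lambda)^{1-\beta}$$
decreases continuously from $\infty$ to $0$. Define a decreasing sequence $\lambda_j$ by $F(\lambda_j)=j/(2z)$. Put $\psi(j)=\exp(\lambda_1+\dots+\lambda_j)$, with $\psi(0)=1$, and $\Psi=\psi(zn)$. We prove that
$$\rho_\beta(n,z)\le3n^2\Psi.\tag{5.1}$$

Let $N(t)$ count the open dispensers of height above $t$, and set
$$V(x)=\min_{t\ge h(x)}t\,\psi(N(t)).$$
Then $h\le V\le\Psi h$. Closing a drug can only decrease $V$, so we may analyze one step with $N$ held fixed.

Suppose that the mover is at $x$ with $k$ drugs open. It chooses $y$ with probability proportional to $a(y)=(h(x)/d(x,y))^\beta$. At least $k$ open dispensers have height at most $2$. Each of these has $a(y)\ge1$ and $V(y)\le2\Psi$.

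Let $t$ attain the minimum in $V(x)$, and let $j=N(t)\le zk$. Dispensers of height at most $t$ have $V(y)\le V(x)$. List the others as $y_0,\dots,y_{j-1}$ by nonincreasing height, so that $N(h(y_i))\le i$. Write $h(y_i)=(1+u)h(x)$ and $s=(j-i)\lambda_j$. Then
$$a(y_i)\le u^{-\beta},\qquad \frac{V(y_i)}{V(x)}\le(1+u)\frac{\psi(i)}{\psi(j)}\le(1+u)e^{-s}.$$
The quantity $(1+u)e^{-s}-1$ is at most $ue^{-s}$, and it is positive only if $u>s$. Since $\beta\ge1$, we obtain $a(y_i)(V(y_i)/V(x)-1)^+\le e^{-s}s^{1-\beta}$. Summing over $i$ gives
$$\sum_ya(y)\Big(\frac{V(y)}{V(x)}-1\Big)^+\le\frac j{2z}\le\frac k2 .$$

If $V(x)\ge4\Psi$, the low dispensers contribute at most $-k/2$ to the same sum taken without positive parts. So $V$ does not increase in expectation. If $V(x)<4\Psi$, then $\sum_ya(y)\ge k$ bounds the expected increase by $V(x)/2<2\Psi$. Consequently $\mathbb Eh(x_i)\le(2i+1)\Psi$. The route has length at most $2\sum_{i=1}^nh(x_i)$, which proves (5.1).

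It remains to estimate $\lambda_j$.

- For $1\le\beta<2$, comparison with an integral gives $F(\lambda)\le\Gamma(2-\beta)/\lambda$. Thus $\lambda_j=O(z/j)$.
- For $\beta=2$, we have $F(\lambda)\le\lambda^{-1}\ln(1+1/\lambda)$. Thus $\lambda_j\le2z\ln(1+j)/j$.
- For $\beta>2$, we have $F(\lambda)\le\zeta(\beta-1)\lambda^{1-\beta}$. Thus $\lambda_j=O((z/j)^{1/(\beta-1)})$.

Summing over $j\le zn$ proves all three upper bounds.

### 5.2. Polynomial Lower Bound

Let $1\le\beta\le2$. For $z<29$, Proposition 1 already gives $n^{\Omega(z)}$.

For $z\ge29$, take a line with $o=1$ and a dispenser of every drug at $0$. Split the drugs into groups of sizes $m_i=\lceil14k_i/(z-1)\rceil$, where $k_1=n$ and $k_{i+1}=k_i-m_i$. The sizes are nonincreasing, and there are $s=\Omega(z\log(n/z))$ groups. Each drug of group $i$ gets $z-1$ further dispensers at $4^i$.

Suppose that the mover is at $4^{i-1}$ and has collected exactly the earlier groups. Relative to the rate to $4^i$, the rate to $0$ is at most $9/14$. The relative rate to all later groups is at most $\sum_{j\ge1}4^{-j}=1/3$. So the mover proceeds to $4^i$ with probability at least $1/2$. The ratio is at least $2^{-s}(4^s-1)=n^{\Omega(z)}$.

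### 5.3. Stretched-Exponential Lower Bound

Let $\beta>2$. We build layers of dispensers that give the mover a small outward drift. The mover consumes the dispensers that create this drift, so we first bound how often a layer is visited. Put $\phi(v)=(1+|v|)^{-\beta}$, and let $q$ be the distribution on $\mathbb Z$ proportional to $\phi$.

**Lemma 2.** *Fix $C,\gamma>0$ and let $\delta$ be small. Let $Z_t$ be an adapted integer process. Suppose that the conditional law $p_t$ of each increment has mean at least $\delta/C$ and satisfies $p_t\le Cq$ and $|p_t-q|\le e$, where $e$ is deterministic and $\sum_j|j|e(j)\le C\delta$. Then, for every integer $s\ge1$, a given integer is visited more than $s\delta^{-1-\gamma}$ times with probability at most $2^{-s}$.*

*Proof.* Let $\alpha=\min\{\beta-1,2\}>1$. The convolution powers $q^{*t}$ are symmetric and unimodal, so $q^{*t}(0)$ is their maximum and is nonincreasing in $t$. Since $|\hat q(\xi)|\le1-\Omega(|\xi|^\alpha)$ on $[-\pi,\pi]$, Fourier inversion gives $q^{*t}(0)=O(t^{-1/\alpha})$.

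We can therefore choose $T=\Theta(\delta^{-\alpha/(\alpha-1)})$ such that $G=\sum_{t<T}q^{*t}$ has $G(0)\le1/(4C\delta)$. Moreover,
$$q*G-G=q^{*T}-\mathbf 1_{\{0\}},\qquad q^{*T}\le\frac{G(0)}T,\qquad\sum_x|G(x+j)-G(x)|\le2|j|G(0).$$

Consider $T$ steps starting at a stopping time. Let $u(y)$ be the conditional expected number of visits to $y$ in this window, and let $u^*=\sup_yu(y)$. Sum the expected increments of $G(Z_t-y)$, writing $p_t=q+(p_t-q)$. The three relations above give
$$-G(0)\le G(0)-u(y)+2C\delta\,G(0)\,u^*.$$
Hence $u^*\le4G(0)=O(1/\delta)$.

Now fix $1<r<\alpha$. The increments have bounded $r$-th moments. The inequality of von Bahr and Esseen (1965) states that martingale differences $\xi_i$ satisfy $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$ for $1\le r\le2$. With Doob's inequality, it bounds the martingale part $M$ of $Z$:
$$\mathbb P\Big(\max_{t\le t_0}|M_t|\ge a\Big)=O(t_0/a^r).\tag{5.2}$$

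A return to the starting point after $t$ steps requires $|M_t|\ge t\delta/C$. Apply (5.2) on dyadic time intervals. For a suitable $T'=O(\delta^{-r/(r-1)})$, there is no return later than $T'$ with probability at least $1/2$.

From any stopping time, the expected number of future visits to $y$ is thus $O(\lceil T'/T\rceil/\delta)$. This is $O(\delta^{-1-\gamma/2})$ when $r$ is close to $\alpha$. Applying Markov's inequality $s$ times in succession proves the lemma. ∎

**The instance.** Fix $2<b<\beta$ and $\gamma=(b-2)/3$. Set
$$\delta=(\ln n)^{-1/\gamma},\quad K=\lceil\delta^{-b}\rceil,\quad I=\Big\lfloor\frac n{9K}\Big\rfloor,\quad\varepsilon=\Big(\frac{\delta^2}n\Big)^{\frac1{\beta-1}},\quad J=\big\lceil(\varepsilon\delta^2)^{-\frac1{\beta-1}}\big\rceil.$$
Each of $\varepsilon J$, $J/I$ and $J^{2-\beta}$ is $n^{-\Omega(1)}$.

Every *layer* $i\in\{-I,\dots,I\}$ has $K$ *sites*. A site consists of a *head* at height $e^{\varepsilon i}$, holding two drugs, and a *tail* at height $e^{\varepsilon(i+\delta)}$, holding one. All these drugs are distinct. A depot at height $0$ holds all $n$ drugs. The interface has height $1$ and is assigned to layer $0$. The depot and the interface count as sites of their own.

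Points at heights $h$ and $h'$ have distance
$$|h-h'|+\varepsilon\min\{h,h'\}\cdot\mathbf 1[\text{their sites differ}].$$
This is a metric: descending by $t$ before changing site costs $2t$ and saves only $\varepsilon t$. Each drug has at most two dispensers, and $\mathrm{OPT}\le2$.

**Short jumps.** Multiply all rates out of height $h$ by $(\varepsilon h)^\beta$. A dispenser of another site at height $he^{\varepsilon v}$ then has rate $\phi(v)(1+O(\varepsilon J))$ if $|v|\le J+1$, and rate $O(|v|^{-\beta}+\varepsilon^\beta)$ otherwise. A depot dispenser has rate $\varepsilon^\beta$. The other point of the current site, if open, has rate $\Theta(\delta^{-\beta})$, which is much larger than $K$.

Call a jump *short* if it avoids the depot and changes the layer by at most $J$. Let $\mathbb Q$ be the law of the route in which each jump in turn is conditioned to be short. Let $Z_0,Z_1,\dots$ be the layers of the successive sites entered.

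Stop when $|Z_t|\ge I-J$, or when some layer has had more than $\lceil2\ln n\rceil\delta^{-1-\gamma}=o(\delta K)$ visits. Until then, the total rate to other sites is $\Theta(K)$. An unconditioned jump therefore fails to be short with probability
$$O(J^{1-\beta}+n\varepsilon^\beta)=O(\varepsilon\delta^2).\tag{5.3}$$

**Drift.** Under $\mathbb Q$, condition on the history up to the choice of the layer $Z_t$. The mover lands on the head of an untouched site with probability $2/3+o(1)$, and on the tail of one with probability $1/3+o(1)$. It then crosses that site with probability $1-o(1)$. So it leaves from height $e^{\varepsilon(Z_t+u)}$, where $u\in\{0,\delta\}$ and $\mathbb Eu=(2/3+o(1))\delta$.

For $0<|j|\le J$, its rate to layer $Z_t+j$ is
$$K\big(2\phi(j-u)+\phi(j+\delta-u)\big)(1+o(\delta))=3K\phi(j)\Big(1+\Big(u-\frac\delta3\Big)\frac{\beta\operatorname{sgn}j}{1+|j|}+o(\delta)\Big).$$
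For $j=0$, the rate is $3K(1+O(\delta))$. The mean increment is therefore $\Omega(\delta)$, and Lemma 2 applies with $e(j)=O(\delta)q(j)+q(j)\mathbf 1[|j|>J]$. After stopping, we continue $Z$ with independent increments of law $q(j)(1+\delta\operatorname{sgn}j)$.

By Lemma 2 and a union bound, with probability $1-o(1)$ no layer exceeds its visit limit. Within $t_0=O(I/\delta)$ visits, the accumulated drift reaches $2I$. By (5.2), $|M_t|<I/2$ throughout this period with probability $1-o(1)$. So, with $\mathbb Q$-probability at least $1/2$, the mover stops in a layer at least $I-J$ after $O(I/\delta)$ jumps.

By (5.3), the same event has true probability at least $\frac12e^{-O(\varepsilon\delta I)}$. On this event, the route has length at least $e^{\varepsilon(I-J)}-1$. Hence
$$\ln\rho_\beta(n,2)\ge\varepsilon I/2=n^\theta/(\log n)^{O(1)}.$$
This completes the proof of Proposition 2. ∎

## 6. Planar Layout Problem

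The star in Section 4.1 has many arms at equal mutual distance, which is impossible in the plane. One might therefore expect large exponents to behave like the greedy rule there. They do not.

**Proposition 3 (Planar instances).** *In the rectilinear or Euclidean plane, with one dispenser per drug, the worst-case ratio is*

1. *$\Omega_\beta(n^{1/\beta})$ for $1<\beta<2$;*
2. *$\Omega_\beta(n^{(3-\beta)/2}/\log n)$ for $2\le\beta<3$;*
3. *at least $n^{c/\beta}$ for every $\beta\ge\beta_0$ and all $n\ge n_0(\beta)$, where $c,\beta_0>0$ are absolute constants.*

The first two parts follow from (4.1), with $\mathrm{OPT}=O(n)$. For the first, let $R=\lceil n^{1/\beta}\rceil$ and take $q=\lceil n/R\rceil$ rows of up to $R$ unit-spaced points, with row spacing $R/q$. Then $D=O(R)$ and $W=O_\beta(1+\sum_{i\le q}(iR/q)^{1-\beta})=O_\beta(1)$. For the second, take a square grid, where $D=O(\sqrt n)$ and $W=O(\log n)$.

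For the third part, we build *gates* that carry the mover in one direction many times. We then arrange them as a Cantor set along a ring. An optimal route crosses each gap once, while the sampled route keeps circling.

Constants are chosen in this order:

- a large absolute integer $l$, with $\sigma=2^{-l}$ and $r=3^{l^2}$;
- a small $\gamma\in(0,1/140]$;
- $\eta>0$ with $13\eta r\le2^\gamma-1$;
- a large $\beta_0$.

Always $\beta\ge\beta_0$, and $K\ge\beta^2$ is an integer. The symbol $o(1)$ refers to $\beta\to\infty$, uniformly in $K$.

### 6.1. Wires, Gates and Tracks

A *stack of mass $m$* consists of $m$ drugs whose only dispensers are at one point.

**Definition 1 (Wire).** A *$K$-wire* is a set of stacks in $(0,1]\times[0,K^{-3}]$, including one at the *exit* $(1,0)$, together with a number $\tau>0$, such that:

- **(W1)** from the origin, the mover reaches the exit within time $\tau$ with probability at least $1-\eta$;
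- **(W2)** the total mass and the total rate from the exit to the other stacks are both at most $K^{-7\beta}/\tau$;
- **(W3)** there are at most $K^{80}$ stacks, and $1/\tau\le K^{80\beta}$.

A *lane* is a wire with an additional *head* of mass $H=\lceil K^{-4\beta}/\tau\rceil$ at its origin. A *gate* consists of $K$ lanes at vertical offsets $0,K^{-2},\dots,(K-1)K^{-2}$. We may multiply all its masses by a positive integer $\mu$. Its *weight* is then $m=\mu KH$.

A *track* is a succession of gates along a line or around a square, with gaps of at least $\sigma$. A linear track ends with a *target* stack, where we stop the mover.

The *displacement* $\Delta$ of a jump between gates is the signed distance along the track between their starts, and likewise for a jump to the target. On a square, jumps to the next side count as forward, and jumps to the previous or opposite side count as backward. Always $|\Delta|\ge1$.

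A lane is *used* once it has been entered. For the analysis, whenever a gate gets more than $\eta K$ used lanes, we *refill* it by restoring all its lanes except the current one. This modified process agrees with the true route until the first refill.

Distinct lanes are at least $K^{-2}/2$ apart. From outside a lane, the rate to its wire is thus at most $K^{-3\beta}(5K^2)^\beta=o(1)$ times the rate to its intact head. From outside a gate, the rates to its intact heads agree up to a factor $(1+O(1/(\sigma K)))^\beta=1+o(1)$. This has two consequences:

- The rate to another gate of weight $m$, whose start is at distance $d$, is within a factor $2$ of $md^{-\beta}$.
- Given the choice of that gate, the mover lands on the head of an unused lane with probability at least $1-2\eta$.

**Definition 2 (Biased track).** Assign to each gate a set of *near* gates, including itself. These must lie within displacement $r$ and have at most $r^\beta$ times its weight. The track is *biased* if the following hold in every state of the modified process:

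- **(B1)** at an exit of a gate of weight $m$, the total forward rate is at least $m/\eta$;
- **(B2)** for all $D\ge1$,
$$\sum_{\text{backward}}\text{rate}\cdot\min\{|\Delta|,D\}\le\eta\sum_{\text{forward}}\text{rate}\cdot\min\{\Delta,D\},$$
where near gates are omitted on the left unless the mover is at an exit.

Call an entry into an unused lane *successful* if the mover reaches the target (on a line), or advances by a side length (on a square), before its next entry into a lane of the same gate.

**Lemma 3.** *On a biased track of total length $L$, each stay in a gate ends with conditional expected displacement at least $1/4$. Each entry into an unused lane is successful with conditional probability at least $L^{-\gamma}/2$.*

The conditioning is on the history up to the choice of the gate or of the lane, respectively.

*Proof.* Suppose that the mover lands on the head of an unused lane, in a gate of weight $m=\mu KH$. Until it leaves the lane, it moves as on the isolated wire, sped up by $\mu$. Its rate to other lanes of near gates is at most $(2r+1)\cdot2r^\beta m(2K^2)^\beta$. Multiplied by $\tau/\mu$, this is $o(1)$, since $H\tau\le2K^{-4\beta}$.

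By (W1), except with probability $2\eta$, the mover reaches the exit or leaves earlier for a destination that is not near. At the exit, the rate of remaining in the gate is at most $2m$ by (W2). By (B1), it then remains with probability at most $2\eta$.

Hence a stay ends in a backward jump omitted from (B2) with probability at most $6\eta$. Integrating (B2) over the stay gives
$$\mathbb E\min\{\Delta^-,D\}\le\eta\,\mathbb E\min\{\Delta^+,D\}+6\eta r.$$
Taking $D=1$ yields $\mathbb P(\Delta<0)\le7\eta r$. Thus $\mathbb E\min\{\Delta^+,D\}\ge1/2$, and
$$\mathbb E\min\{\Delta^-,D\}\le(2^\gamma-1)\,\mathbb E\min\{\Delta^+,D\}.\tag{6.1}$$
Large $D$ gives the first claim.

By the same estimates, an entry into an unused lane is followed by a forward jump directly out of that lane with probability at least $1/2$. From then on, let $D$ be the accumulated displacement from that gate. For $D\ge1$, concavity gives
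$$\big((D+\Delta)^+\big)^\gamma-D^\gamma\ge D^{\gamma-1}\big[(2^\gamma-1)\min\{\Delta^+,D\}-\min\{\Delta^-,D\}\big].$$
By (6.1), $(D^+)^\gamma$ is a submartingale until success or until $D\le0$. It starts at a value of at least $1$ and never exceeds $L^\gamma$. Optional stopping proves the second claim. ∎

### 6.2. Construction of Wires

**Lemma 4.** *A $K$-wire exists for every $K=\lceil\beta^2\rceil^{2^j}$ with $j\ge0$.*

*Proof.* We first pass from $K$ to $K^2$. Let $b=K^{70}$ and $m=KH$. Start $b$ gates of weight $m$ at the positions $(1+\sigma)i$ for $i=1,\dots,b$. Put a target of mass $\lceil mb^{0.6\beta}\rceil$ at distance $\sqrt b$ beyond the last gate. The total length $L$ lies in $[b,2b]$. Gates within displacement $r$ count as near.

The forward rate is always at least $m2^{-\beta}/2$, and at exits it is at least $m(2\sigma)^{-\beta}/2$. In the last gate, the target supplies these rates. The gate $i$ places back has rate at most $2mi^{-\beta}$ and $|\Delta|\le2i$. So the track is biased.

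By Lemma 3, the expected number of stays is at most $4L$. Each stay, and the initial wait, has mean duration at most $2^{\beta+1}/m$. The target is therefore reached within time $b^{0.1\beta}/m$ with probability $1-o(1)$. A refill requires $\lfloor\eta K\rfloor$ unsuccessful entries into one gate. Its probability is at most $b(1-L^{-\gamma}/2)^{\lfloor\eta K\rfloor}=o(1)$.

Shrink the track by the factor $L$, which multiplies rates by $L^\beta$, and make the target the exit. Then (W1) holds with $\tau'=b^{-0.9\beta}/m$. The total mass is at most $2bm+\lceil mb^{0.6\beta}\rceil$, and the rate out of the exit is at most $2bm(2\sqrt b)^\beta$. Both are at most $mb^{0.7\beta}=(K^2)^{-7\beta}/\tau'$, which gives (W2). The width is at most $K^{-6}$, there are at most $K^{160}$ stacks, and $1/\tau'\le K^{143\beta}$.

For the base case $K=\lceil\beta^2\rceil$, use $b=K^{35}$ and $m=1$, and replace the gates by unit stacks at $1,\dots,b$. Except with probability $b\sum_{i\ge2}i^{-\beta}=o(1)$, the mover follows them in order until it jumps to the target. Each step has rate at least $1$, so the same shrinking and estimates apply. ∎

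### 6.3. The Cantor Ring

Let $P=\lceil(2+2\sigma)^\beta\rceil$ and $R_v=(2+\sigma)^v$. Put $\kappa=(2+\sigma)P^{-1/\beta}$, so that $1-\sigma\le\kappa\le1-\sigma/4$.

A level-$0$ *block* is a gate of weight $KH$. A level-$(v+1)$ block consists of two level-$v$ blocks separated by a gap $\sigma R_v$, with all masses in the first multiplied by $P-1$. Thus a level-$v$ block has length $R_v$. Its weight is the sum of the weights of its gates.

Let $h\ge l^2$ be minimal with $(1+\sigma/2)^h\ge K^{82}$. Center a level-$h$ block on each side of a square of side $(1+\sigma)R_h$, oriented cyclically, and put $o$ at a corner. Gates are near if they share a level-$l^2$ block.

**Lemma 5.** *This track is biased.*

*Proof.* Let $B_v$ be the level-$v$ block containing the mover, and put $\Phi_v=\operatorname{weight}(B_v)^{1/\beta}/R_v$. Call $v<h$ *early* if $B_v$ is the first half of $B_{v+1}$, and *late* otherwise. Then
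$$\Phi_v\ge2\Phi_{v+1}\ \ (v\text{ early}),\qquad\Phi_v=\kappa\Phi_{v+1}\ \ (v\text{ late}).$$

Denote the rate into the other half of $B_{v+1}$ by $f_v$ if $v$ is early, and by $g_v$ if it is late. Level $h$ counts as early, with $f_h$ the rate to the next side and $g_h$ the rate to the other two. Forward displacements at level $v$ are at least $\sigma R_v$, and backward ones have size at most $4R_v$.

Call an early level $v$ *close* if the mover is within $\sigma R_v$ of the end of $B_v$, measured along the track. For an absolute constant $C\ge1$, independent of $l$,
$$g_v\le(C\Phi_v)^\beta,\qquad f_v\ge(\Phi_v/C)^\beta,\qquad f_v\ge(2^l\Phi_v/C)^\beta\ \text{ if }v\text{ is close}.\tag{6.2}$$

For the first bound, the last level-$u$ sub-block of the preceding block has weight at most $(3\Phi_v\kappa^{v-u}R_u)^\beta$. The heads in its first half, or all its heads if $u=0$, are at distance at least $R_u/4$. Sum the resulting geometric series over $u\le v$. When $v=h$, the opposite side is at distance at least $R_h/2$.

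For the second bound, the next block has weight at least $\operatorname{weight}(B_v)/P$ and lies within distance $3R_v$. For the third, its first sub-block of level $\max\{v-l,0\}$ carries at least half its weight, and the heads of that sub-block lie within distance $4\sigma R_v$.

Now fix $l$ with $2^l\ge\max\{4C^2,2l^2\}$. Consider a level $v$, and assume that $v\ge l^2$ or that the mover is at an exit. These cases cover all backward terms of (B2). Let $v_0$ be the smallest early level with $v_0\ge v$, and let $v_1>v_2>\cdots$ be the early levels below it.

If $j<l$ and none of $v_0,\dots,v_j$ is close, then $v_{j+1}$ exists and $v_{j+1}\ge v_j-l$. Indeed, otherwise the mover lies in the last sub-block of level $\max\{v_j-l,0\}$ of $B_{v_j}$. For $v_j\ge l$, this makes $v_j$ close. For $v_j<l$, induction gives $v<l^2$, so the mover is at an exit of the last gate and $v_j$ is again close.

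Take the first $j$ such that $v_j$ is close or $j=l$. Then $v_j\ge v-l^2$ and $\Phi_{v_j}\ge2^j\kappa^{l^2}\Phi_{v_0}\ge2^{j-1}\Phi_{v_0}$. In either case, (6.2) gives
$$f_{v_j}\ge(2^{l-1}\Phi_{v_0}/C)^\beta\ge(2C\Phi_{v_0})^\beta=\big(2C\kappa^{-(v_0-v)}\Phi_v\big)^\beta.$$

With $v=0$, this proves (B1). It also gives $g_v\le2^{-\beta}\kappa^{\beta(v_0-v)}f_{v_j}$, and the backward displacement is at most $4r/\sigma$ times the forward one. A forward level is selected for at most $l+1$ values of $v_0$, and for each $v_0$ the sum over $v$ is geometric. So (B2) holds with the factor $8(l+1)r\sigma^{-1}2^{-\beta}\le\eta$. ∎

*Proof of Proposition 3, part 3.* There are $4\cdot2^h$ gates, each with at most $2K^{81}$ stacks and diameter at most $2$. Hence $\mathrm{OPT}=O(R_h+2^hK^{82})=O(R_h)$.

The perimeter satisfies $L\le K^a$, and the number of drugs is at most $8P^hKH\le K^{a\beta}$, for some $a$ that depends only on $l$. Choose $\gamma\le1/(2a)$. By Lemmas 3 and 5, each entry into an unused lane is successful with conditional probability at least $K^{-1/2}/2$.

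The true route enters every lane, so a first refill occurs. Apply a Chernoff bound and a union bound over the at most $K^a$ gates. With probability $1-o(1)$, the gate that triggers this refill has already had at least $\eta\sqrt K/8$ successful entries.

These entries give disjoint parts of the true route, each advancing by at least $R_h$. A forward jump has length $\Omega(\sigma\Delta)$, so the ratio is $\Omega(\sigma\eta\sqrt K)$.

For large $n$, take the largest $K$ from Lemma 4 with $K^{a\beta}\le n$, and place the remaining drugs at $o$. Then $K\ge n^{1/(2a\beta)}$, and the claim holds with $c=1/(5a)$. ∎

## 7. Conclusion

The effect of the sampling exponent depends on the presence of alternative dispensers. Without them, raising $\beta$ improves the worst case, but no fixed value recovers the logarithmic greedy guarantee. With them, raising $\beta$ above $2$ leads to a stretched-exponential ratio. Inverse-distance sampling thus has a worst-case advantage over the greedy rule, separate from its original purpose of imitating congestion.

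The results are asymptotic, and the superpolynomial examples need superpolynomial diameters. They do not conflict with the experiments of Korladinov et al., whose orders contain three to eight drugs.

Four gaps remain:

- For $z=1$ and $\beta>1$, our bounds differ by a factor $\log n$.
- At $\beta=2$ with alternatives, we do not know whether the ratio is polynomial.
- Our stretched-exponential lower bound uses a general metric, and we do not prove it in the plane.
- Proposition 3 does not cover $3\le\beta<\beta_0$.
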